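\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Binary Classification at the Parametric Rate when the Link Function is Unknown and Only Bounds the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformable margin-based loss function is tied to one link function, and the linear classifier it produces can be useless when that link is wrong. This paper shows that, for classification, the link need not be known and need not be correct. Suppose only that the label agrees with $\sign(u^Tx)$ with probability at least $G(|u^Tx|)$, for an unknown unit vector $u\in\mathbb R^d$ and an unknown non-decreasing $G$. A polynomial-time classifier is constructed whose error exceeds the Bayes error of the model $G$ by $O(\sqrt{d/n}\,\log(n/\gamma))$, for every feature distribution on the unit ball with $|u^Tx|\ge\gamma$. No smoothness is required of $G$, and the lower bound on $|u^Tx|$ can be replaced by a mild condition near zero. Apart from the logarithm, this is the minimax rate for correctly specified logistic regression. The result follows from an oracle inequality that holds for all distributions on the unit ball. A dimension-free version finds a linear classifier with excess error $\epsilon$ from about $\gamma^{-2}\epsilon^{-2}$ observations. The best previous bound was $\gamma^{-2}\epsilon^{-4}$ and required a known link.
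\end{abstract}

\section{Introduction}

Binary classifiers are usually fitted by minimizing a margin-based loss function. Buzas (2023) characterized the losses that are conformable (consistent) for a symmetric link function $G$: their derivatives are likelihood scores for $G$ multiplied by an even weight. He concluded that these methods carry a parametric assumption, and he proposed using the weight to limit the influence of outliers. For linear classifiers the assumption matters. For every smooth convex loss decreasing to zero, there is a distribution following a symmetric link on which the fitted classifier is no better than a coin toss (Long and Servedio, 2010). Minimizing 0-1 loss needs no link and has excess error of order $\sqrt{d/n}$ (Manski, 1975; Vapnik, 1998), but it is NP-hard (Johnson and Preparata, 1978).

This paper shows that the parametric assumption can be removed in polynomial time, at the cost of a logarithmic factor. A single procedure is given whose expected error is at most
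\begin{equation}\label{headline}
E\{1-G(|u^Tx|)\}+C\log(2n/\gamma)\sqrt{d/n}
\end{equation}
whenever $|u^Tx|\ge\gamma$ and the label agrees with $\sign(u^Tx)$ with conditional probability at least $G(|u^Tx|)$. Here $C$ is a universal constant, and neither $u$ nor $G$ is known. If the data follow the link $G$ exactly, the first term is the Bayes error, so that the logit, the probit and every other symmetric link are handled at once. The bound also holds when the labels are less noisy than $G$ predicts, in a manner depending arbitrarily on $x$. It is a consequence of the main result, Theorem~\ref{main}, which makes no assumption on the labels.

The procedure never needs an accurate estimate of $G$, and this is why no nonparametric rate appears. It combines many linear fits, each using an evenly weighted score for a link with two steps. The height of the inner step is common to all the fits and is reset for every observation, in such a way that it cancels from the final inequality.

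The closest earlier work is in learning theory. When $G$ is constant on the positive axis, the condition above is Massart noise, for which Diakonikolas et al.\ (2019) gave the first distribution-free polynomial-time algorithm; see also Diakonikolas et al.\ (2021). Chen et al.\ (2020) introduced the condition for general $G$. Their algorithm allows an unknown link with Lipschitz constant $L$, at a cost that is a polynomial of high degree in $L/(\gamma\epsilon)$, where $\epsilon$ is the excess error. Diakonikolas and Zarifis (2024) and Chandrasekaran et al.\ (2024) obtained the sample size $\gamma^{-2}\epsilon^{-2}$ for Massart noise, and the latter obtained $\gamma^{-2}\epsilon^{-4}$ for a general known link. Chandrasekaran et al.\ asked whether the extra factor $\epsilon^{-2}$ can be removed, whether the link can be unknown, and whether it can be misspecified. All three questions are answered here affirmatively. They also asked for a sample size near $d\epsilon^{-2}$, which \eqref{headline} provides for unknown links, up to logarithms that involve $\gamma$.

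When the model is exact and the link is Lipschitz, the methods of Kalai and Sastry (2009) and Kakade et al.\ (2011) estimate an unknown, possibly asymmetric link at nonparametric rates. Hu et al.\ (2025) and Okoroafor et al.\ (2025) control many convex losses simultaneously. A small convex risk does not, however, imply a small classification error when the link only bounds the noise (Diakonikolas et al., 2019).

Several ingredients below are borrowed. The piecewise linear loss is the leaky ReLU of Diakonikolas et al.\ (2019), which goes back to Bylander (1994). Weighting by the reciprocal of the margin is from Diakonikolas and Zarifis (2024) and Chandrasekaran et al.\ (2024). Exponential weights with log-concave integration are used as in Kalai and Vempala (2002), and experts that may abstain as in Freund et al.\ (1997). Choosing a forecast to balance a weighted family of tests is the idea of defensive forecasting (Vovk et al., 2005). The new elements are the rule for combining experts in Section~\ref{step} and the comparison inequality in Lemma~\ref{compare}.

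\section{Notation and review of conformable loss functions}

Let $x\in\mathbb R^d$ be a feature vector with Euclidean norm $\|x\|\le1$, and let $y\in\{-1,1\}$ be its label. An intercept can be included as a constant feature. The data are $n\ge2$ independent pairs $(x_i,y_i)$ from an unspecified distribution $P$. Write $a_+=\max(a,0)$ and $a_-=(-a)_+$, and set $\sign(0)=1$.

A classifier is a function $r:\mathbb R^d\to[-1,1]$. It predicts $1$ with probability $\{1+r(x)\}/2$, and its risk is the error probability
\[
R(r)=E\{1-y\,r(x)\}/2 .
\]
The randomization is a convenience. If $U$ is uniform on $[-1,1]$ and is drawn once, the rule $\sign\{r(x)-U\}$ has expected risk $R(r)$.

A \emph{link} is a non-decreasing function $G:\mathbb R\to[0,1]$ with $G(v)+G(-v)=1$. For a continuous distribution function $G$, one of the parameterizations in Buzas (2023) describes the conformable losses by
\begin{equation}\label{conform}
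\phi'(v)=-g(v)\{1-G(v)\},
\end{equation}
where $g\ge0$ is even. With $\sigma=2G-1$, the score of such a loss at the linear predictor $w^Tx$ is
\begin{equation}\label{score}
\psi(w)=-\phi'(yw^Tx)\,yx=\tfrac12\,g(w^Tx)\{y-\sigma(w^Tx)\}\,x .
\end{equation}
We use \eqref{conform} and \eqref{score} for all links, including those with jumps and flat pieces.

For a unit vector $u$, put $t=|u^Tx|\in[0,1]$ and $p_u(x)=\Pr(y\,u^Tx>0\mid x)$, with $p_u(x)=1/2$ when $t=0$. The length of the regression coefficient is absorbed into the link.

\begin{definition}\label{bounds}
The link $G$ \textbf{bounds the noise} in direction $u$ if $p_u(x)\ge G(t)$ almost surely. It does so \textbf{up to} $\zeta\ge0$ if $p_u(x)\ge G(t)-\zeta$ almost surely. The \textbf{nominal risk} is $R_G=E\{1-G(t)\}$.
\end{definition}

\begin{example}
If $\Pr(y=1\mid x)=G(u^Tx)$, then $G$ bounds the noise and $R_G$ is the Bayes risk. This includes logistic regression with an unknown rate of misrecorded responses (Copas, 1988).
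\end{example}

\begin{example}
Let $y=\sign\{u^Tx+s(x)e\}$, where $e$ is independent of $x$ with a continuous symmetric distribution function $G$, and $0<s(x)\le1$ is arbitrary. Then $p_u(x)=G\{t/s(x)\}\ge G(t)$. The nominal risk is the Bayes risk of the homoscedastic model $s\equiv1$.
\end{example}

\begin{example}
If $G(v)=1-\eta$ for $v>0$ and $t>0$ almost surely, Definition~\ref{bounds} describes Massart noise, and $R_G=\eta$. The Bayes risk can be much smaller than $\eta$, but efficient statistical query algorithms cannot in general improve on $\eta$ (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). This is the reason for taking $R_G$ as the target.
\end{example}

The main result uses a version of the nominal risk that is defined for every $P$.

\begin{definition}
For $0<\gamma\le1$, let $\mathcal G_\gamma$ be the class of non-decreasing functions $G:[0,1]\to[0,1]$ with $G\le1/2$ on $[0,\gamma)$. Define
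\[
\rho_{u,G}(x)=1-G(t)+\frac t\gamma\{G(t)-p_u(x)\}_+ ,\qquad
B_\gamma=\inf_{\|u\|=1,\ G\in\mathcal G_\gamma}E\rho_{u,G}(x).
\]
\end{definition}

The last term of $\rho_{u,G}$ is a penalty for violations of the noise bound. Taking $G\equiv0$ shows that $B_\gamma\le1$. If a link $G$ bounds the noise up to $\zeta$, we may insert $(G-\zeta)_+$, capped at $1/2$ on $[0,\gamma)$. The penalty then vanishes, and
\begin{equation}\label{Bbound}
B_\gamma\le R_G+\zeta+\omega(\gamma),\qquad \omega(\gamma)=E\big[\{G(t)-\tfrac12\}I(t<\gamma)\big].
\end{equation}
If the labels are also altered arbitrarily on an event of probability $\eta_0$, the right side increases by at most $\eta_0/\gamma$.

All procedures below pass through the data once. They produce classifiers $r_1,\dots,r_n$, where $r_i$ depends on the first $i-1$ observations.

\begin{definition}
The sequence $r_1,\dots,r_n$ \textbf{attains $B$ at rate $\Delta$} if, for every stopping time $\tau$ with values in $\{0,\dots,n\}$,
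\[
E\sum_{i=1}^\tau\{R(r_i)-B\}\le n\Delta .
\]
\end{definition}

\begin{lemma}\label{convert}
Suppose $r_1,\dots,r_n$ attains $B$ at rate $\Delta>0$, and let $\bar r=n^{-1}\sum_ir_i$. Then $ER(\bar r)\le B+\Delta$. Moreover, $\min_iR(r_i)\le B+2\Delta$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
For the first claim take $\tau=n$. For the second, let $\tau$ be the length of the initial run of indices with $R(r_i)>B+2\Delta$. The event $\{\tau\ge i\}$ depends only on the first $i-1$ observations, so $\tau$ is a stopping time. The sum is non-negative, and it exceeds $2n\Delta$ when $\tau=n$. Hence $\Pr(\tau=n)\le1/2$.
\end{proof}

We also use the basic inequality for online gradient steps (Zinkevich, 2003). If $w_1=0$, $w_{i+1}=w_i+h\psi_i$ and $\|\psi_i\|\le M$, then for every $w$ and every $\tau\le n$,
\begin{equation}\label{ogd}
\sum_{i=1}^\tau\psi_i^T(w-w_i)\le\frac{\|w\|^2}{2h}+\frac{hM^2n}2 .
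\end{equation}
It follows by expanding $\|w_{i+1}-w\|^2$ and summing over $i$.

\section{A conformable loss function for a known link}

When the link is known, it is enough to choose the even weight function well. Chandrasekaran et al.\ (2024) used a weight of the form $1/(|v|+c\epsilon\gamma)$, whose size near zero accounts for their extra factor $\epsilon^{-2}$. A truncated weight avoids this factor.

\begin{theorem}\label{known}
Suppose that $G$ bounds the noise in direction $u$ and that $t\ge\gamma$ almost surely. Let $\psi$ be the score \eqref{score} with $g(v)=1/\max(|v|,\gamma/2)$, and write $r_w(x)=\sign(w^Tx)$. Then, for every $w$,
\begin{equation}\label{certificate}
R(r_w)-R_G\le E\{\psi(w)\}^T(u-w).
\end{equation}
In particular, every root of the expected score has risk at most $R_G$. Stochastic gradient descent from zero with step $\gamma/(2\sqrt n)$ attains $R_G$ at rate $2/(\gamma\sqrt n)$.
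\end{theorem}
\begin{proof}
Condition on $x$. Put $v=\sign(u^Tx)\,w^Tx$ and $m=2p_u(x)-1$, so that $m\ge\sigma(t)\ge0$. Twice the conditional value of the right side of \eqref{certificate} is
\[
Q=g(v)\{m-\sigma(v)\}(t-v).
\]
Twice the conditional value of the left side is $\sigma(t)-m$ if $r_w(x)=\sign(u^Tx)$, and $\sigma(t)+m$ otherwise.

In the first case $v\ge0$. Since $\{\sigma(t)-\sigma(v)\}(t-v)\ge0$ and $vg(v)\le1$,
\[
Q\ge g(v)\{m-\sigma(t)\}(t-v)\ge\sigma(t)-m .
\]
In the second case $v\le0$, and $Q=g(v)(t+|v|)\{m+\sigma(|v|)\}$. If $|v|\ge t$, then $g(v)(t+|v|)\ge1$ and $\sigma(|v|)\ge\sigma(t)$. If $|v|<t$, then $g(v)(t+|v|)\ge2$, so $Q\ge2m$. Either way $Q\ge\sigma(t)+m$.

This proves \eqref{certificate}. The last claim follows by taking expectations in \eqref{ogd}, with $w=u$ and $M=2/\gamma$.
\end{proof}

\section{Combining loss functions when the link is unknown}

\subsection{One step of the procedure}\label{step}

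Fix $\gamma\in(0,1]$ and set $J=2\log(e/\gamma)$. The numbers $0,1/n,\dots,1$ are called \emph{levels}. There is a finite set of experts. Expert $k$ has a fixed level $b_k$, and each level belongs to at least one expert. At a given step, expert $k$ also has a probability distribution $\pi_k$ for the coefficient vector and a weight $q_k$, with $\sum_kq_k=1$. These depend only on earlier observations. Two ways of updating them are given below. The step itself is as follows.

\begin{enumerate}
\item Given $x$, compute
\[
A_k=\int|w^Tx|\,\pi_k(dw),\qquad a_k=\min(A_k,1),\qquad f_k=\frac{\int w^Tx\,\pi_k(dw)}{\max(A_k,1)} .
\]
Note that $|f_k|\le a_k$.

\item Let $\beta$ be the largest positive level for which $J\sum_{k:\,b_k\ge\beta}q_ka_k\ge1$, and let $\beta=0$ if there is none. Set $\alpha_k=1$ if $b_k>\beta$ and $\alpha_k=0$ if $b_k<\beta$. When $\beta>0$, give the experts with $b_k=\beta$ the common value $\alpha_k\in(0,1]$ that makes $J\sum_kq_k\alpha_ka_k=1$. When $\beta=0$, give them $\alpha_k=0$.

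\item Predict with $r(x)=J\sum_kq_k\alpha_kf_k$.

\item Once $y$ is seen, assign to expert $k$ the gain function
\begin{equation}\label{gain}
\Gamma_k(w)=\alpha_k\left\{\frac{yw^Tx-c_k|w^Tx|}{\max(A_k,1)}+c_k-\beta\right\},\qquad
c_k=\begin{cases}\beta,&A_k\le1,\\ b_k,&A_k>1.\end{cases}
\end{equation}
\end{enumerate}

Informally, expert $k$ offers to classify a share $a_k$ of the observation and claims correlation $b_k$ with the label. Offers are accepted from the highest claim down until the observation is covered. Every accepted expert is then charged the lowest accepted claim $\beta$ per unit of coverage.

By construction,
\begin{equation}\label{clear}
J\sum_kq_k\alpha_ka_k\le1,\quad\text{with equality if }\beta>0 .
\end{equation}
Thus $|r(x)|\le1$. Each $\Gamma_k$ is a concave function of the margin $yw^Tx$ and is $2$-Lipschitz in $w$. Experts of level zero always have $\Gamma_k\equiv0$. Let $\ell=\{1-yr(x)\}/2$ denote the probability of error at this step.

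\begin{lemma}\label{identity}
For each expert, $\int\Gamma_k\,d\pi_k=\alpha_k(yf_k-\beta a_k)$. Consequently,
\[
J\sum_kq_k\int\Gamma_k\,d\pi_k=1-\beta-2\ell .
\]
\end{lemma}
\begin{proof}
The integral equals $\alpha_k(yf_k-c_ka_k+c_k-\beta)$, and either $c_k=\beta$ or $a_k=1$. By \eqref{clear}, the weighted sum is $yr(x)-\beta$.
\end{proof}

The next lemma shows that a fixed mixture of experts and coefficients earns essentially the same expression, with $\rho_{u,G}(x)$ in place of $\ell$. The mixture is over all rescalings of $u$. Let $\nu$ be the measure on $[\gamma,1]$ consisting of the density $1/s$ and a unit atom at $s=1$. Its total mass is $J/2$, and
\begin{equation}\label{nu}
\int_{[s_0,1]}\frac{\nu(ds)}s=\frac1{s_0},\qquad \gamma\le s_0\le1 .
\end{equation}

\begin{lemma}\label{compare}
Fix a unit vector $u$ and $G\in\mathcal G_\gamma$, and put $\sigma_n=\lfloor n(2G-1)\rfloor/n$. For $s\in[\gamma,1]$, let $k(s)$ be an expert of level $\sigma_n(s)_+$, chosen measurably in $s$. Then, at every step,
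\[
\int E\{\Gamma_{k(s)}(u/s)\mid x,\ \text{earlier observations}\}\,\nu(ds)\ \ge\ 1-\beta-2\rho_{u,G}(x)-\frac1n .
\]
\end{lemma}
\begin{proof}
Fix $s$, drop the subscript $k(s)$, and put $z=t/s$ and $m=2p_u(x)-1$. Let $V=\{\sigma_n(t)-m\}_+$. The quantities $A$, $c$, $\alpha$ and $\beta$ do not depend on $y$, so the conditional expectation is
\[
\alpha\left\{\frac{(m-c)z}{\max(A,1)}+c-\beta\right\}\ge\alpha H-Vz,
\qquad H=\frac{\{\sigma_n(t)-c\}z}{\max(A,1)}+c-\beta .
\]
We claim that
\begin{equation}\label{claim}
\alpha H\ge H_0,\qquad H_0=\{\sigma_n(t)-\beta\}\,z\,I(z\le1).
\end{equation}

Suppose first that $\alpha>0$. Then $b>0$, so $b=\sigma_n(s)$, and also $\beta\le c\le b$. If $z>1$, then $\sigma_n(t)\ge b$, and hence $H\ge0=H_0$. If $z\le1$ and $A\le1$, then $H=H_0$. If $z\le1$ and $A>1$, then $\sigma_n(t)\le b=c$, and
\[
H=\{\sigma_n(t)-b\}\frac zA+b-\beta\ \ge\ \{\sigma_n(t)-b\}z+(b-\beta)z=H_0 .
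\]
Thus $\alpha H\ge\alpha H_0$, and this holds trivially when $\alpha=0$. If $\alpha=1$, the claim is proved. If $\alpha<1$, then $b\le\beta$. In that case $z\le1$ implies $\sigma_n(t)\le\sigma_n(s)\le\beta$, so $H_0\le0$ and $\alpha H_0\ge H_0$. This proves \eqref{claim}.

By \eqref{nu}, $\int zI(z\le1)\,d\nu=t/\max(t,\gamma)$ and $\int z\,d\nu=t/\gamma$. The integral in the lemma is therefore at least
\[
\{\sigma_n(t)-\beta\}\frac t{\max(t,\gamma)}-\frac{tV}\gamma\ \ge\ \sigma_n(t)-\beta-\frac{tV}\gamma ,
\]
where we used $\sigma_n(t)\le0\le\beta$ for $t<\gamma$. Finally, $\sigma_n(t)\ge2G(t)-1-1/n$ and $V\le2\{G(t)-p_u(x)\}_+$.
\end{proof}

The term $1-\beta$ is the same in Lemmas~\ref{identity} and \ref{compare}. It cancels when the two are compared, so nothing needs to be proved about the behavior of $\beta$.

\subsection{Exponential weights and the main theorem}

Take one expert for each level, and index the experts by their levels $b$. Let $\mu$ be the uniform distribution on the ball of radius $2/\gamma$ in $\mathbb R^d$. Let $S_i(b,w)$ be the sum of the gains $\Gamma_b(w)$ over the first $i$ steps. Given $\kappa\in(0,1]$, put $\lambda=\kappa/96$, and at step $i$ use
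\begin{equation}\label{ew}
q_b\,\pi_b(dw)\ \propto\ \exp\{\lambda S_{i-1}(b,w)\}\,\mu(dw).
\end{equation}
The gains can be of order $1/\gamma$, so the usual analysis of exponential weights would give a bound polynomial in $1/\gamma$. However, each $\pi_b$ is log-concave, and the following standard property of such distributions controls the gains through their first moments.

\begin{lemma}\label{logconcave}
If $\xi$ has a log-concave density and $E|\xi|\le3/2$, then $E\xi_\pm^{\,j}\le j!\,3^{j-1}E\xi_\pm$ for all integers $j\ge1$.
\end{lemma}
\begin{proof}
Let $T(v)=E(\xi-v)_+$, so that $-T'(v)=\Pr(\xi>v)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). Hence $T$ is log-concave, and $-T'/T$ is non-decreasing where $T>0$.

Let $v_0$ be the smaller of zero and the median of $\xi$. Then $\Pr(\xi>v_0)\ge1/2$ and $T(v_0)\le E|\xi-v_0|\le E|\xi|$. It follows that $-T'\ge T/3$ on $[0,\infty)$, and so $T(v)\le T(0)e^{-v/3}$ there. For $j\ge2$,
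\[
E\xi_+^j=j(j-1)\int_0^\infty v^{j-2}T(v)\,dv\le j!\,3^{j-1}E\xi_+ .
\]
The same argument applies to $-\xi$.
\end{proof}

\begin{theorem}\label{main}
For every distribution $P$ with $\|x\|\le1$, and all $\gamma,\kappa\in(0,1]$, the classifiers produced by \eqref{ew} attain $(1+\kappa)B_\gamma$ at rate
\[
\Delta=\frac{400\,d\,\log(e/\gamma)\log(2n/\gamma)}{\kappa n}.
\]
In particular, $ER(\bar r)\le(1+\kappa)B_\gamma+\Delta$. A randomized implementation runs in time polynomial in $n$, $d$ and $\log(1/\gamma)$, and adds $O(1/n)$ to $\Delta$.
\end{theorem}
\begin{proof}
Let
\[
Z_i=\frac1{n+1}\sum_b\int\exp\{\lambda S_i(b,w)\}\,\mu(dw).
\]
Then $Z_0=1$ and $Z_i/Z_{i-1}=\sum_bq_b\int e^{\lambda\Gamma_b}\,d\pi_b$, with the quantities of step $i$ on the right. We bound $\log Z_\tau$ from above and from below.

\medskip\noindent\emph{Upper bound.} Fix a step and a level $b$ with $\alpha_b>0$, and write $E_b$ for integration with respect to $\pi_b$. Put $\xi=yw^Tx/\max(A_b,1)$. Under $\pi_b$, this variable has a log-concave density, unless $x=0$, in which case it vanishes. It satisfies $E_b|\xi|=a_b\le1$ and $2E_b\xi_-=a_b-yf_b$. Since $\beta\le c_b\le1$,
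\[
|\Gamma_b|\le\alpha_b(X+c_b-\beta),\qquad X=(1-\beta)\xi_++2\xi_- .
\]
The two terms of $X$ have disjoint supports, so Lemma~\ref{logconcave} gives $E_bX^j\le j!\,6^{j-1}E_bX$. Also $0\le c_b-\beta\le(1-\beta)a_b\le1$, because $c_b\ne\beta$ only if $a_b=1$. Hence, for $j\ge2$,
\[
E_b|\Gamma_b|^j\le\alpha_b\,2^{j-1}\{E_bX^j+(c_b-\beta)^j\}
\le\alpha_b\,j!\,12^{j-1}\{2(1-\beta)a_b+a_b-yf_b\}.
\]
As $12\lambda\le1/2$, summing the exponential series yields
\[
E_be^{\lambda\Gamma_b}\le1+\lambda E_b\Gamma_b+24\lambda^2\alpha_b\{2(1-\beta)a_b+a_b-yf_b\}.
\]
This is also true when $\alpha_b=0$. Average with the weights $q_b$, and use $\log(1+a)\le a$, Lemma~\ref{identity} and \eqref{clear}. At step $i$ we obtain
\begin{align}
J\log(Z_i/Z_{i-1})&\le\lambda(1-\beta_i-2\ell_i)+48\lambda^2(1-\beta_i+\ell_i)\notag\\
&=\lambda\{(1+\kappa/2)(1-\beta_i)-(2-\kappa/2)\ell_i\}.\label{upper}
\end{align}

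\medskip\noindent\emph{Lower bound.} If $\|w\|\le1/\gamma$, the ball of radius $1/n$ about $w$ has $\mu$-measure $\{\gamma/(2n)\}^d$. On this ball, the $2n$-Lipschitz function $S_\tau(b,\cdot)$ is at least $S_\tau(b,w)-2$. Therefore, for every $b$ and every such $w$,
\begin{equation}\label{volume}
\log Z_\tau\ge\lambda S_\tau(b,w)-D,\qquad D=3d\log(2n/\gamma),
\end{equation}
since $d\log(2n/\gamma)+\log(n+1)+2\lambda\le D$. Taking $b=0$ gives $\log Z_\tau\ge-D$.

Fix $u$ and $G\in\mathcal G_\gamma$. Apply \eqref{volume} with $b=\sigma_n(s)_+$ and $w=u/s$, and integrate with respect to $(1+\kappa/2)\nu$. This measure has mass at most $J$. Using $\log Z_\tau\ge-D$ for the remaining mass,
\[
J\log Z_\tau\ge\lambda(1+\kappa/2)\int S_\tau(\sigma_n(s)_+,u/s)\,\nu(ds)-JD .
\]
The gains are bounded, and $\{\tau\ge i\}$ is determined before step $i$. Lemma~\ref{compare} thus gives
\begin{equation}\label{lower}
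J\,E\log Z_\tau\ge\lambda(1+\kappa/2)\,E\sum_{i=1}^\tau\Big\{1-\beta_i-2\rho_{u,G}(x_i)-\frac1n\Big\}-JD .
\end{equation}

\medskip\noindent\emph{Comparison.} Sum \eqref{upper} over $i\le\tau$, take expectations, and compare with \eqref{lower}. The terms $1-\beta_i$ cancel, leaving
\[
(2-\kappa/2)\,E\sum_{i=1}^\tau\ell_i\le(1+\kappa/2)\Big\{2E\sum_{i=1}^\tau\rho_{u,G}(x_i)+1\Big\}+\frac{96JD}\kappa .
\]
For $\kappa\le1$ we have $2-\kappa/2\ge3/2$ and $(2+\kappa)/(2-\kappa/2)\le1+\kappa$. Given the earlier observations, $\ell_i$ has mean $R(r_i)$ and $\rho_{u,G}(x_i)$ has mean $E\rho_{u,G}(x)$. Hence
\[
E\sum_{i=1}^\tau\{R(r_i)-(1+\kappa)E\rho_{u,G}(x)\}\le1+\frac{64JD}\kappa\le n\Delta .
\]
Taking the infimum of $E\rho_{u,G}(x)$ over $u$ and $G$ proves the risk bound.

\medskip\noindent\emph{Computation.} For $x\ne0$, a step requires three integrals for each level: those of $e^{\lambda S}$, $(w^Tx)_+e^{\lambda S}$ and $(w^Tx)_-e^{\lambda S}$ with respect to $\mu$. We use the following result (Dyer et al., 1991; Lov\'asz and Vempala, 2006). Suppose a log-concave function is supported in a ball of radius $R_1$ and exceeds a fixed fraction of its maximum on a given ball of radius $R_0$. Then its integral can be computed to relative error $\epsilon_0$, with probability $1-\delta_0$, using a number of operations and evaluations polynomial in $d$, $1/\epsilon_0$, $\log(1/\delta_0)$ and $\log(R_1/R_0)$.

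Our integrands are log-concave and cost $O(nd)$ to evaluate. We may take $R_1=2/\gamma$. As $S$ is $2n$-Lipschitz, we may take $R_0$ of order $\gamma/n$, with the inner ball located by concave maximization. Choose $\epsilon_0=1/(20n)$ and $\delta_0=1/(6n^3)$, and run each step with the computed values.

Lemma~\ref{compare} is unaffected, because its proof holds for arbitrary values of $A_k$ and $q_k$. If all integrations succeed, then $E_b|\xi|\le3/2$, so Lemma~\ref{logconcave} still applies. The first and second order terms leading to \eqref{upper} are linear, with bounded coefficients, in
\[
J\alpha_bq_bE_b\xi_+,\qquad J\alpha_bq_bE_b\xi_-,\qquad J\alpha_bq_bI(A_b>1).
\]
These quantities are within a factor $1\pm1/n$ of their computed values, and the computed values total at most $2$ by \eqref{clear}. The right side of \eqref{upper} therefore increases by $O(\lambda/n)$, which adds $O(1/n)$ to $\Delta$. Finally, the probability that any integration fails is at most $1/n$. Substituting exact values for failed ones in the analysis changes $E\sum_{i\le\tau}\ell_i$ by at most $1$.
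\end{proof}

The bound has the same form as the classical relative deviation bound for minimizing 0-1 loss (Vapnik, 1998), with $B_\gamma$ in place of the best linear risk. In particular, $\kappa=1$ gives a risk of order $d/n$, up to logarithms, when the classes are separated with margin $\gamma$.

\subsection{A dimension-free version and a linear classifier}

When $\gamma$ is not very small, gradient steps can replace the integrals. Take one expert $k=(b,j)$ for each level $b$ and each $j=0,\dots,\lceil\log_2(1/\gamma)\rceil$, and let $N$ be the number of experts. Let $\pi_k$ be the point mass at a vector $w_k$. Start with $w_k=0$ and equal weights. After each step, update
\begin{equation}\label{sgd}
q_k\leftarrow\frac{q_ke^{\lambda\Gamma_k(w_k)}}{\sum_lq_le^{\lambda\Gamma_l(w_l)}},\qquad
w_k\leftarrow w_k+\frac{2^{j-1}}{\sqrt n}\,\alpha_k\,\frac{y-c_k\sign(w_k^Tx)}{\max(|w_k^Tx|,1)}\,x,
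\end{equation}
where now $\lambda=\frac12\sqrt{J\log N/n}$. The increment of $w_k$ is a multiple of a score \eqref{score}. Its even weight is $1/\max(|v|,1)$, and its link has $\sigma(v)=\beta$ for $0<v\le1$ and $\sigma(v)=b_k$ for $v>1$.

To obtain a linear classifier, we train it where it disagrees with $r_i$, as in the distillation method of Chen et al.\ (2020). Put $\theta_1=0$, $s_i(x)=\sign(\theta_i^Tx)$ and
\begin{equation}\label{distill}
\theta_{i+1}=\theta_i+\frac1{2\gamma\sqrt n}\,\frac{|s_i(x_i)-r_i(x_i)|}{\max(|\theta_i^Tx_i|,1)}\,y_ix_i .
\end{equation}

\begin{theorem}\label{free}
Let $\Lambda=3\sqrt{J\log N/n}$.
\begin{enumerate}
\item[(a)] For every distribution $P$ with $\|x\|\le1$, the classifiers $r_i$ produced by \eqref{sgd} attain $B_\gamma$ at rate $2/(\gamma\sqrt n)+\Lambda$.
\item[(b)] Suppose that some link $G$ bounds the noise in a direction $u$, and that $t\ge\gamma$ almost surely. Then the linear classifiers $s_i$ attain $R_G$ at rate $3/(\gamma\sqrt n)+\Lambda$.
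\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\lambda\le1$, since otherwise $\Lambda>1$.

(a) Let $Z_i$ be the average over experts of the exponential of $\lambda$ times the total realized gain in the first $i$ steps. By Lemma~\ref{identity}, $\Gamma_k(w_k)\le1$ and $\Gamma_k(w_k)^2\le4\alpha_ka_k$. Since $e^a\le1+a+a^2$ for $a\le1$, Lemma~\ref{identity} and \eqref{clear} give
\[
J\log(Z_i/Z_{i-1})\le\lambda(1-\beta_i-2\ell_i)+4\lambda^2 .
\]

Fix $u$ and $G\in\mathcal G_\gamma$. Let $k(s)$ be the expert with level $\sigma_n(s)_+$ and with $1/s\le2^j<2/s$. In \eqref{sgd}, the vector multiplying $2^{j-1}/\sqrt n$ is a supergradient of the concave function $\Gamma_k$ at $w_k$, and its norm is at most $2$. By \eqref{ogd}, the total realized gain of expert $k(s)$ falls short of its total gain at $u/s$ by at most $2^{j+1}\sqrt n\le4\sqrt n/s$. Thus
\[
\log Z_\tau\ge\lambda\Big\{\sum_{i=1}^\tau\Gamma_{i,k(s)}(u/s)-\frac{4\sqrt n}s\Big\}-\log N,
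\]
where $\Gamma_{i,k}$ is the gain function at step $i$. An expert of level zero shows that $\log Z_\tau\ge-\log N$.

Integrate the first of these inequalities with respect to $\nu$, add $J/2$ times the second, and apply \eqref{nu} and Lemma~\ref{compare}. The terms $1-\beta_i$ again cancel, and
\[
2E\sum_{i=1}^\tau\{\ell_i-\rho_{u,G}(x_i)\}\le\frac{4\sqrt n}\gamma+\frac{J\log N}\lambda+4\lambda n+1
\le\frac{4\sqrt n}\gamma+2n\Lambda .
\]
Part (a) follows on taking the infimum over $u$ and $G$.

(b) Condition on the past and on $x_i$, and abbreviate $r=r_i(x_i)$, $s=s_i(x_i)$, $f=\theta_i^Tx_i$ and $s^*=\sign(u^Tx_i)$. Then
\begin{equation}\label{sign}
\frac{t/\gamma-s^*f}{\max(|f|,1)}\ge-s^*s .
\end{equation}
Indeed, if $s=s^*$ the numerator is at least $-|f|$, and otherwise it is at least $1+|f|$.

The conditional mean of $y_i$ is $s^*m$, where $m=2p_u(x_i)-1\ge0$. Also $r-s=-s|s-r|$. Let $\psi_i$ be the vector multiplying $1/(2\gamma\sqrt n)$ in \eqref{distill}. Multiplying \eqref{sign} by $m|s-r|$ shows that the conditional mean of $\psi_i^T(u/\gamma-\theta_i)$ is at least that of $y_i(r-s)$. By \eqref{ogd} with $M=2$,
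\[
2E\sum_{i=1}^\tau\{R(s_i)-R(r_i)\}\le\frac{2\sqrt n}\gamma .
\]
Combine this with (a), and note that $B_\gamma\le R_G$ by \eqref{Bbound}.
\end{proof}

\section{Consequences and comparison with the logistic model}

\subsection{Rates and sample sizes}

The first corollary contains \eqref{headline}. It places no lower bound on $|u^Tx|$.

\begin{corollary}\label{rate}
Suppose that an unknown link $G$ bounds the noise up to $\zeta$. For any $\gamma\in(0,1]$, and a value of $\kappa$ depending only on $n$, $d$ and $\gamma$, the classifier of Theorem~\ref{main} satisfies
\[
ER(\bar r)\le R_G+\zeta+\omega(\gamma)+40\log(2n/\gamma)\sqrt{d/n}.
\]
\end{corollary}
\begin{proof}
Take $\kappa=20\log(2n/\gamma)\sqrt{d/n}$. If this exceeds $1$, the bound is trivial. Otherwise $\Delta\le\kappa$ and $\kappa B_\gamma\le\kappa$, and \eqref{Bbound} completes the proof.
\end{proof}

\begin{example}
Suppose that $\Pr(y=1\mid x)=G(u^Tx)$ for an unknown link, and take $\gamma=n^{-a}$ for a fixed $a\ge1$. By dominated convergence $\omega(\gamma)\to0$, so the classifier is Bayes consistent for every link and every feature distribution on the unit ball. If $G$ is $L$-Lipschitz, or if $u^Tx$ has a density bounded by $L$, then $\omega(\gamma)\le L\gamma$. In either case the excess over the Bayes risk is $O(\sqrt{d/n}\,\log n)$, even when $L$ is as large as $n^{a-1/2}$.
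\end{example}

In the next corollary, $\tilde O$ hides logarithms of $d$, $1/\gamma$, $1/\epsilon$ and $1/\delta$.

\begin{corollary}\label{pac}
Suppose that an unknown link $G$ bounds the noise up to an unknown $\zeta$, and that $t\ge\gamma$ almost surely. Let $\epsilon,\delta\in(0,1)$. From $\tilde O(\min(d,\gamma^{-2})\,\epsilon^{-2})$ observations, one can compute in polynomial time a classifier whose risk is at most $R_G+\zeta+\epsilon$ with probability at least $1-\delta$. If $\zeta=0$, a linear classifier with this property can be computed from $\tilde O(\gamma^{-2}\epsilon^{-2})$ observations.
\end{corollary}
\begin{proof}
Use Theorem~\ref{main} with $\kappa=\epsilon/4$, or Theorem~\ref{free}, with $n$ large enough that the rate is at most $\epsilon/8$. Make $M=\lceil\log_2(2/\delta)\rceil$ independent runs. By Lemma~\ref{convert} and \eqref{Bbound}, with probability at least $1-\delta/2$ one of the $Mn$ classifiers has risk at most $R_G+\zeta+\epsilon/2$. By Hoeffding's inequality, $\lceil8\epsilon^{-2}\log(4Mn/\delta)\rceil$ further observations estimate all their risks to within $\epsilon/4$, with probability at least $1-\delta/2$. Return the classifier with the smallest estimate.
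\end{proof}

Table~\ref{sizes} compares these sample sizes with earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Source}&\textbf{Link}&\textbf{Observations}\\
\midrule
Chen et al.\ (2020)&unknown, $L$-Lipschitz&polynomial in $L/(\gamma\epsilon)$\\
Chandrasekaran et al.\ (2024)&known&$\gamma^{-2}\epsilon^{-4}$\\
Theorem~\ref{known}&known&$\gamma^{-2}\epsilon^{-2}$\\
Theorem~\ref{main}&unknown&$d\,\epsilon^{-2}$\\
Theorem~\ref{free}&unknown&$\gamma^{-2}\epsilon^{-2}$\\
\midrule
Theorem~\ref{minimax} (lower bound)&logistic, exact&$\min(d,\gamma^{-2})\,\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for reaching risk $R_G+\epsilon$ when a general link bounds the noise. Logarithmic factors are omitted.}\label{sizes}
\end{table}

\subsection{A lower bound for the logistic distribution}

Up to logarithms, these rates cannot be improved even if the model is known to be exactly logistic and computation is unlimited. The argument is the standard one of Assouad (see Devroye and Lugosi, 1995), and is included for completeness. Write $F(v)=(1+e^{-v})^{-1}$.

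\begin{theorem}\label{minimax}
Let $K=\min(d,\lfloor\gamma^{-2}\rfloor)$. There are a feature distribution and a link $G(v)=F(Lv)$ with the following property. For every procedure $\hat r$ based on $n$ observations, there is a unit vector $u$ with $t\ge\gamma$ almost surely such that, when $\Pr(y=1\mid x)=G(u^Tx)$,
\[
ER(\hat r)-R_G\ge\frac1{12}\min\big(1,\sqrt{K/n}\big).
\]
\end{theorem}
\begin{proof}
Let $x$ be uniform on the first $K$ coordinate vectors. Let the first $K$ coordinates of $u$ be $\pm K^{-1/2}$, with independent fair signs, and let the rest be zero. Put $h=\frac13\min(1,\sqrt{K/n})$, and choose $L$ so that $F(LK^{-1/2})=(1+h)/2$. The excess risk is $h/K$ times the expected number of signs predicted incorrectly.

Changing one sign changes the law of the sample by a Kullback--Leibler divergence of
\[
\frac nK\,h\log\frac{1+h}{1-h}\le\frac{3nh^2}K\le\frac13 .
\]
By Pinsker's inequality, the total variation distance is less than $1/2$. Each sign is therefore predicted incorrectly with probability at least $1/4$, and the average excess risk is at least $h/4$.
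\end{proof}

Theorem~\ref{known} is thus optimal up to a constant when $d\ge\gamma^{-2}$. The same is true of Theorem~\ref{free} when, in addition, $\gamma^{-2}\ge J\log N$. In that range, ignorance of the link costs only a constant factor.

\section{Conclusion}

Each conformable loss function commits to a link. This paper showed that a combination of evenly weighted scores can avoid the commitment. It reaches the nominal risk of every symmetric link that bounds the noise, in polynomial time, and within a logarithmic factor of the minimax rate for a correctly specified logistic model.

Some limitations remain. The classifier of Theorem~\ref{main} is not linear, and its running time, although polynomial, is that of high-dimensional integration. Theorem~\ref{free} uses only gradient steps and gives a linear classifier, but its rate depends on $1/\gamma$. We do not know whether a linear classifier can be computed efficiently at the rate \eqref{headline} for an unknown link, or whether the factor $\log(1/\gamma)$ can be removed in that setting. Lemma~\ref{compare} also uses the symmetry of the link, and it does not give the Bayes risk for asymmetric links.

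\end{document}
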